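# Which Model Do We Need for Control? The Sample Complexity of Learning the LQR from Cost Readings on a Noise-free Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

On a noise-free plant with $n$ states and $m$ inputs, **indirect** methods solve the **linear quadratic regulator (LQR)** problem from $n+m$ samples, whereas **direct policy iteration** uses order $n^2$. We ask whether this gap is unavoidable. We consider all algorithms that follow one trajectory of a controllable plant with independent inputs, observe its state exactly, and learn the state weight only from scalar **cost readings**.

If the plant starts at rest, its state matrix is invertible and the input weight is known, the **exact** optimal gain takes precisely $n(n+1)/2+1$ exact readings, whether or not the dynamics are known. An **approximately** optimal gain can be much cheaper. For plants with balanced controllability indices and $n\ge 36m$, and for costs that are well conditioned in Brunovský coordinates, the minimax sample complexity at a small fixed accuracy is $nm+n^2/b$, up to a factor $\log n$ on the second term. Here $b\gtrsim\log n$ is the number of correct bits in a reading. With exact readings, a **model-based chirp experiment** reaches any prescribed accuracy from order $nm$ samples.

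## 1 Introduction

Song and Iannelli [1], [2] compare two forms of data-driven policy iteration on noise-free linear systems. Indirect policy iteration (IPI) estimates the dynamics, and $n+m$ suitable samples determine them. Direct policy iteration (DPI) fits the Bellman equation and needs at least $n(n+1)$ samples per episode. They regard this difference as an advantage of identifying a model.

That comparison concerns two particular algorithms. The optimal gain has only $nm$ entries, so a better direct method might not need order $n^2$ samples. The two schemes also differ in a second respect. IPI uses the cost matrices, whereas a Bellman regression uses only scalar values of the stage cost. It is therefore unclear which model produces the saving: that of the dynamics or that of the cost.

We study both questions for learners that see the cost through scalar readings. This is the usual interface of reinforcement learning. It is used by Q-function policy iteration [3], which fits $(n+m)(n+m+1)/2$ parameters, and by model-free policy gradient methods [4], whose sample bounds grow with the required accuracy.

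The closest earlier result is the informativity theorem of van Waarde et al. [5]. It shows that, for a known cost and outside a degenerate case, noise-free data determine the optimal gain only if they determine the dynamics. With a known cost, Q-learning can also be run on data that are just rich enough for identification [6]. Tu and Recht [7] separate specific model-based and model-free algorithms under process noise. The algorithm-independent bounds of [8], [9] are also driven by process noise and assume a known cost. Sun et al. [10] obtain an algorithm-independent separation for a different class of decision processes. We know of no earlier bound that settles the noise-free, cost-driven case.

Our contributions are the following.

1. We find the exact number of samples needed to determine the optimal gain, for a controllable plant with invertible state matrix that starts at rest and has a known input weight. Knowing the dynamics saves no samples (Theorem 1).
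2. We give an algorithm that, for balanced controllability indices and a known bound on the conditioning of the cost, reaches any prescribed accuracy from $O(nm)$ exact readings (Theorem 2).
3. We prove a lower bound $\Omega(nm+n^2/b)$ for $b$-bit readings. It holds for every balanced plant with $n\ge36m$, over a plant-dependent class of costs, and matches the algorithm up to one logarithm (Theorem 3).

Section 2 states the problem. Sections 3 and 4 treat exact and approximate learning, and Section 5 returns to IPI and DPI. The theorems are proved in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|v|_\Psi^2=v^*\Psi v$. The average of $f(\theta)$ over $[0,2\pi]$ is $\langle f\rangle$, and $\|f\|_{L^2}^2=\langle\|f\|_F^2\rangle$. The symbols $c,C,C_1,\dots$ denote positive absolute constants.

## 2 Problem Setting and Preliminaries

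The plant and the cost are
$$x_{t+1}=Ax_t+Bu_t,\qquad r(x,u)=x^TQx+u^TRu,\qquad Q\succ0,\ R\succ0, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$.

**Assumption 1.** The pair $(A,B)$ is controllable and $B$ has full column rank.

A stabilizing feedback $u=Kx$ has cost $J(x_0,K)=\sum_{t\ge0}r(x_t,u_t)=x_0^TP_Kx_0$. The optimal gain is $K^*$, and $P^*=P_{K^*}$. We call $K$ **$\varepsilon$-optimal** if it is stabilizing and $P_K\preceq(1+\varepsilon)P^*$.

**Cost-driven learners.** The learner observes $x_0$. At time $t$ it chooses $u_t$ as an arbitrary measurable function of its past observations and a random seed. It then observes $x_{t+1}$ and a reading $y_t$ with
$$|y_t-r(x_t,u_t)|\le 2^{-b}\,r(x_t,u_t),\qquad 1\le b\le\infty. \tag{2}$$
After $T$ steps it returns a gain. Its memory, computation and input amplitudes are unrestricted. Its guarantee must hold for all reading errors allowed by (2).

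**Delay coordinates.** By Brunovský's theorem [11], there are integers $\nu_1,\dots,\nu_m\ge1$ with sum $n$, invertible matrices $S,\Gamma$, and a matrix $F$ with the following property. If $\xi_t:=Fx_t+\Gamma u_t$, then along every trajectory
$$z_t:=Sx_t=(\xi^p_{t-s})_{1\le p\le m,\ 1\le s\le\nu_p}. \tag{3}$$
Values of $\xi$ at negative times are defined by $x_0$. We fix one such transformation for each plant.

Let $\underline\nu$ and $\overline\nu$ be the smallest and largest of these controllability indices. The matrix $[B,AB,\dots,A^{\overline\nu-1}B]$ has rank $n$.

Put $w_t=(\xi_t,z_t)$, with entries indexed by $(p,s)$, $0\le s\le\nu_p$. Then $r=w^T\Pi w$ for a symmetric matrix $\Pi$. We call the cost **$\chi$-conditioned** if, for some $\lambda>0$,
$$\lambda|z|^2\le r(x,u)\le\chi\lambda|w|^2\qquad\text{for all }(x,u). \tag{4}$$

Define the **diagonal sums** and the **Popov function** of $\Pi$ by
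$$\sigma^{pq}_k=\sum_{s-s'=k}\Pi_{(p,s),(q,s')},\qquad \Phi(\theta)_{pq}=\sum_k\sigma^{pq}_ke^{\mathrm ik\theta}.$$
For a square-summable trajectory starting at rest, Parseval's identity gives
$$\sum_t r(x_t,u_t)=\langle\hat\xi^*\Phi\hat\xi\rangle,\qquad \hat\xi(\theta)=\sum_t\xi_te^{-\mathrm it\theta}. \tag{5}$$

We use two known facts. The first is the invariance of optimal control under storage functions [12]. The second is the online experiment design of [13].

**Lemma 1.** If two symmetric matrices have the same diagonal sums, their costs under a stabilizing gain differ by a function of $x_0$ that does not depend on the gain.

*Proof.* For $s,s'\ge1$, the monomial $\xi^p_{t-s}\xi^q_{t-s'}$ is a function $V(z_t)$. The preceding monomial on the same diagonal is $V(z_{t+1})$. A quadratic form with zero diagonal sums is therefore a combination of terms $V(z_t)-V(z_{t+1})$, and these telescope. ∎

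**Lemma 2.** Under Assumption 1, from any $x_0$, the inputs can be chosen online so that the vectors $d_t=(x_t,u_t)$, $0\le t<n+m$, are linearly independent. These samples determine $(A,B)$.

*Proof.* Let $t<n+m$ and $\mathcal D=\operatorname{span}(d_0,\dots,d_{t-1})$. Suppose that $(x_t,u)\in\mathcal D$ for every $u$. Then $\mathcal D=\mathcal X\times\mathbb R^m$, where $\mathcal X=\operatorname{span}(x_0,\dots,x_{t-1})$ contains $x_t$. Hence $A\mathcal X+\operatorname{im}B\subset\mathcal X$. Controllability gives $\mathcal X=\mathbb R^n$, which contradicts $\dim\mathcal D\le t$. ∎

## 3 Exact Learning: Costs → Weights → Controllers

By Lemma 1, the gain depends on the cost only through $O(nm)$ diagonal sums. One might hope to measure these sums and ignore the rest of $Q$. Along one trajectory, this cannot be done exactly.

Let $b=\infty$. We say that the data **determine the gain** if, for the true $A,B,R$, all weights $Q'\succ0$ that reproduce the readings have the same optimal gain. Any learner that is always exactly right must collect such data.

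**Theorem 1.** Let Assumption 1 hold, let $A$ be invertible, and let $R$ be known.

1. If $x_0=0$, then for any inputs and any $Q\succ0$, the data determine the gain if and only if they determine $Q$. This requires
$$T\ge T_{\rm ex}:=\frac{n(n+1)}2+1 .$$
2. For arbitrary $x_0$, determining the gain requires $T\ge n(n+1)/2-\overline\nu+1$.
3. If $x_0=0$, then for Lebesgue-almost every input sequence of length $T_{\rm ex}$, the data determine $A$, $B$ and $Q$.

The proof is in Appendix A. Parts 1 and 3 show that the exact sample complexity from rest is $T_{\rm ex}$ both when $(A,B)$ is given and when it is unknown.

## 4 Approximate Learning: Costs → Spectra → Controllers

### 4.1 Algorithm definition

A constant-frequency signal $\xi$ reveals one value of $\Phi$, and changing the frequency takes up to $\overline\nu$ steps. We instead let the frequency drift slowly. Every step then samples one fixed trigonometric polynomial, close to an entry of $\Phi$, at a new point.

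The algebra behind this is Bluestein's chirp identity [14]. The resulting gap between exact and arbitrarily accurate solutions is analogous to that between exact and approximate bilinear algorithms [15].

Given $\varepsilon\in(0,1]$ and $\chi$, set
$$\alpha=\frac{\varepsilon}{24\chi n^4},\qquad \Lambda=\log_2\frac4\alpha .$$

**Algorithm 1** (requires $b\ge2\Lambda$).

1. **Identification.** Determine $(A,B)$ by Lemma 2 and compute the coordinates (3). Set
$$L=\min\{2\overline\nu+1,\lfloor b/\Lambda\rfloor-1\},\qquad M=\lceil(2\overline\nu+1)/L\rceil .$$
2. **Online data collection.** For each pair $p\le q$ and each $0\le j<M$, let $\phi(t)=2\pi jt/M+\alpha t^2/2$. Apply, one after another, the eight signals
$$\xi_t=g_1(\phi(t))e_p\pm g_2(\phi(t))e_q,\qquad g_1,g_2\in\{\cos,\sin\},$$
where $e_p$ is a coordinate vector. Each runs for local times $-\overline\nu\le t<L$. Keep the readings with $t\ge0$.
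3. **Interpolation.** Estimate the diagonal sums from these readings by the linear formulas in Appendix B.
4. **Design.** Choose any $\hat\Pi\succ0$ with the estimated diagonal sums and return its optimal gain. This gain can be computed by model-based policy iteration.

### 4.2 Sample complexity analysis

**Theorem 2.** Let Assumption 1 hold, let the cost be $\chi$-conditioned, and let $b\ge2\Lambda$. From any $x_0$, and without knowing $A,B,Q,R$, Algorithm 1 returns an $\varepsilon$-optimal gain after
$$T\le n+m+32\,m^2\overline\nu\Big(1+\frac{9\overline\nu\Lambda}{b}\Big) \tag{6}$$
samples. For $b=\infty$, this bound does not depend on $\varepsilon$ or $\chi$.

The proof is in Appendix B. The converse needs one more assumption.

**Assumption 2.** The controllability indices are balanced: $\overline\nu\le2\underline\nu$.

This holds for all controllable single-input plants. It also holds for generic plants, whose indices differ by at most one. It implies $n/(2m)\le\underline\nu\le\overline\nu\le2n/m$.

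**Theorem 3.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $(A,B)$ satisfy Assumptions 1 and 2 with $n\ge36m$, and let $R\succ0$ and $x_0$ be arbitrary. Then there is $Q_0\succ0$ such that all costs with
$$\tfrac12Q_0\preceq Q\preceq\tfrac32Q_0 \tag{7}$$
are $5$-conditioned, and the following holds. Any cost-driven learner that returns an $\varepsilon_0$-optimal gain with probability at least $1/2$ for every $Q$ in (7) needs
$$T\ge c\Big(nm+\frac{n^2}{b}\Big) \tag{8}$$
samples, even if it knows $A$, $B$, $R$ and $Q_0$.

The proof is in Appendix C. Theorems 2 and 3 give the main conclusion.

**Corollary 1.** Fix a plant as in Theorem 3, $\chi\ge5$, $0<\varepsilon\le\varepsilon_0$ and $b\ge2\Lambda$. Let $T^*$ be the least number of samples with which a cost-driven learner finds an $\varepsilon$-optimal gain, with probability at least $1/2$, for every $\chi$-conditioned cost. Whether or not $(A,B)$ is given,
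$$c\Big(nm+\frac{n^2}{b}\Big)\le T^*\le C\Big(nm+\frac{n^2\log(n\chi/\varepsilon)}{b}\Big).$$

**Remark 1.** Conditioning is measured in the coordinates (3), so $Q_0$ depends on the plant. Theorem 3 does not say that a neighbourhood of every prescribed weight, such as $Q=I$, is hard. Conversely, a prescribed weight may have a very large $\chi$. This raises the precision that Algorithm 1 needs.

## 5 Comparison Indirect vs Direct

Under the assumptions of the respective results, the sample complexities are as follows.

| Access to the cost | Goal | $(A,B)$ known | $(A,B)$ unknown |
|---|---|---|---|
| Matrices $Q,R$ | exact gain | $0$ | $n+m$ ([5], [13]) |
| Exact readings, $R$ known | exact gain | $\frac{n(n+1)}2+1$ | $\frac{n(n+1)}2+1$ |
| Exact readings | $\varepsilon$-optimal gain | $\Theta(nm)$ | $\Theta(nm)$ |
| $b$-bit readings | $\varepsilon$-optimal gain | $\tilde\Theta(nm+n^2/b)$ | $\tilde\Theta(nm+n^2/b)$ |

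Here $\tilde\Theta$ hides the logarithm in Corollary 1.

- **Sample complexity of DPI.** The scheme of [1] also evaluates the cost at sums of two consecutive states. The sequence $x_t+x_{t+1}$ is itself a trajectory of (1). Theorem 3 remains true, with $c$ halved, if costs are read along both trajectories (Remark 2). At fixed precision, no reorganization of these evaluations removes the quadratic sample count.

- **Selection of excitation.** Algorithm 1 needs the identified model to generate its probing signals. It reaches order $nm$ once $b$ is of order $(n/m)\Lambda$. By Theorem 3, precision of order $n/m$ is necessary for this.

- **Role of the single trajectory.** Suppose that the state could be set at will. The $\overline\nu$ preparatory steps of each signal could then be skipped. With $L=1$, Algorithm 1 would use $O(nm)$ readings at precision $b=2\Lambda$. The term $n^2/b$ is thus the price of following the dynamics.

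## Takeaways

- In the settings above, the quadratic sample count comes from lacking a **model of the cost**. Being given the **dynamics** does not remove it.
- From rest and with invertible $A$, the **exact** gain cannot be learned without identifying the whole state weight.
- For approximate gains, **samples can be traded for precision**, and chirp probing is optimal up to a logarithm.

## Future Works

- Closing the logarithmic gap in Corollary 1, and treating unbalanced controllability indices
- Allowing process noise and inexact state measurements
- Deciding whether order $nm$ is attainable with probing signals that do not depend on the plant

## Appendix A: Proof of Theorem 1

**Parts 1 and 2.** Let
$$\mathcal K=\{\Delta=\Delta^T:\ x_t^T\Delta x_t=0\text{ for }0\le t<T\}.$$
The data determine $Q$ exactly when $\mathcal K=\{0\}$, and in that case they determine the gain.

Conversely, suppose that they determine the gain. Put $A_*=A+BK^*$ and
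$$\mathcal L\Delta=\sum_{t\ge0}(A_*^T)^t\Delta A_*^t.$$
The optimality condition is $RK^*+B^TP^*A_*=0$. It gives $A=(I+BR^{-1}B^TP^*)A_*$, so $A_*$ is invertible.

Take $\Delta\in\mathcal K$ and $V=\mathcal L\Delta$. For small $s\neq0$, the weight $Q+s\Delta$ is positive definite and reproduces the readings. Its optimal gain is therefore $K^*$, and its value matrix is $P^*+sV$. Subtracting the two optimality conditions gives $B^TVA_*=0$. Hence
$$VB=0,\qquad \Delta=V-A_*^TVA_*=V-A^TVA. \tag{9}$$
Whatever the inputs, (9) implies
$$x_t^TVx_t-x_{t+1}^TVx_{t+1}=x_t^T\Delta x_t=0\qquad(0\le t<T).$$
Consequently,
$$\Delta\in\mathcal K\ \text{ and }\ x_0^T(\mathcal L\Delta)x_0=0\quad\Longrightarrow\quad\mathcal L\Delta\in\mathcal K. \tag{10}$$

Let $\mathcal K'$ consist of those $\Delta\in\mathcal K$ with $x_0^T(\mathcal L^j\Delta)x_0=0$ for $1\le j<\overline\nu$. We show that $\mathcal K'=\{0\}$.

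For $\Delta\in\mathcal K'$, (10) gives $\mathcal L^j\Delta\in\mathcal K$ for all $j<\overline\nu$. Put $W=\mathcal L^{\overline\nu}\Delta$ and $\mathcal S(X)=A^TXA$. Applying (9) to each $\mathcal L^j\Delta$ gives
$$\big((\mathrm{Id}-\mathcal S)^jW\big)B=0\qquad(0\le j<\overline\nu).$$
Linear combinations of these identities give $(A^T)^jWA^jB=0$ for the same $j$. Since $A$ is invertible, $WA^jB=0$. Controllability now gives $W=0$, and so $\Delta=0$.

If $x_0=0$, then $\mathcal K=\mathcal K'=\{0\}$. The reading at time $0$ imposes no constraint, so $T-1\ge n(n+1)/2$.

In general, $\mathcal K'$ has codimension at most $\overline\nu-1$ in $\mathcal K$. Hence $n(n+1)/2-T\le\dim\mathcal K\le\overline\nu-1$.

**Part 3.** Let $N=n(n+1)/2$. We first find one input for which $x_1x_1^T,\dots,x_Nx_N^T$ are linearly independent.

By Heymann's l3 [16], there are $F_0$ and $v$ such that $(A+BF_0,Bv)$ is controllable. In the delay coordinates of this single-input system, the state is $(\zeta_{t-1},\dots,\zeta_{t-n})$. Here $\zeta_s=0$ for $s<0$, and $\zeta_s$ is free for $s\ge0$.

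Consider the $N\times N$ matrix with rows $1\le t\le N$, columns $(i,j)$ with $1\le i\le j\le n$, and entries $\zeta_{t-i}\zeta_{t-j}$. Choose $\zeta_s=\delta^{3^{-s}}$ for $s\ge0$, where $0<\delta<1$. Each nonzero term of the determinant is $\pm\delta^E$, with
$$E=\sum_{t=1}^N3^{-t}(3^{i_t}+3^{j_t}).$$
The numbers $3^i+3^j$ are distinct. By the rearrangement inequality, $E$ is uniquely minimized by listing them in increasing order.

In that order, column $(i,j)$ is matched with row $j(j-1)/2+i\ge j$, so the corresponding term is nonzero. It dominates as $\delta\to0$, and the determinant is nonzero for small $\delta$.

Independence of these matrices is thus the non-vanishing of a nonzero polynomial in the inputs. By Lemma 2, the same is true of the independence of $d_0,\dots,d_{n+m-1}$. Since $n+m\le2n\le N+1$, both properties hold for almost every input of length $N+1$. ∎

## Appendix B: Proof of Theorem 2

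Write $\nu=\overline\nu$. Fix $p\le q$, and put $\Pi_{ss'}=\Pi_{(p,s),(q,s')}$.

**Step 1: what is measured.** Evaluate the bilinear form of $\Pi$ on the windows $w_t$ of the two complex signals $e^{-\mathrm i\phi(t)}e_p$ and $e^{\mathrm i\phi(t)}e_q$. The result is
$$\sum_{s,s'}\Pi_{ss'}e^{\mathrm i(\phi(t-s')-\phi(t-s))}=f\Big(\frac{2\pi j}M+\alpha t\Big),$$
where
$$f(\theta)=\sum_{k=-\nu}^{\nu}f_ke^{\mathrm ik\theta},\qquad f_k=\sum_{s-s'=k}\Pi_{ss'}e^{\mathrm i\alpha(s'^2-s^2)/2}.$$
The polynomial $f$ depends on neither $j$ nor $t$, and
$$|f_k-\sigma^{pq}_k|\le(\nu+1)\frac{\alpha\nu^2}2\|\Pi\|\le\alpha\nu^3\|\Pi\|. \tag{11}$$

This complex value is a combination of four real bilinear terms, with coefficients of modulus one. By polarization, each term is one quarter of the difference of two costs measured by the algorithm. For $t\ge0$, the whole window is prescribed by the current signal, and $|w_t|^2\le4(\nu+1)$.

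By (2), we therefore obtain $f(2\pi j/M+\alpha t)$, for $0\le j<M$ and $0\le t<L$, with error at most
$$\epsilon_1:=16\nu2^{-b}\|\Pi\|.$$

**Step 2: interpolation.** Since $ML\ge2\nu+1$, we can write
$$g(\zeta):=\sum_kf_k\zeta^{k+\nu}=\sum_{i=0}^{M-1}\zeta^ig_i(\zeta^M),\qquad\deg g_i<L.$$
At the nodes $\zeta_{jt}=e^{\mathrm i(2\pi j/M+\alpha t)}$, the discrete Fourier transform gives
$$g_i(e^{\mathrm iM\alpha t})=\frac1M\sum_{j=0}^{M-1}\zeta_{jt}^{-i}g(\zeta_{jt}).$$
These values are thus known with error at most $\epsilon_1$. Recover $g_i$ from them by Lagrange interpolation.

We have $ML\alpha\le5\nu\alpha<\pi$, so the $L$ points $e^{\mathrm iM\alpha t}$ are at least $\alpha/2$ apart. Every coefficient of a Lagrange basis polynomial is therefore bounded by $(4/\alpha)^{L-1}$. Using $L\le3\nu$ and $b\ge(L+1)\Lambda$, the error in each $f_k$ is at most
$$L(4/\alpha)^{L-1}\epsilon_1\le48\nu^22^{-2\Lambda}\|\Pi\|=3\nu^2\alpha^2\|\Pi\|\le\alpha\nu^3\|\Pi\|.$$

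Use the real parts as estimates of the diagonal sums. For $p=q$, use only $k\ge0$. Fill in the remaining sums by the symmetry $\sigma_k^{pq}=\sigma_{-k}^{qp}$. By (11), every estimate has error at most $2\alpha n^3\|\Pi\|$.

**Step 3: design.** Place each error on one entry of its diagonal, symmetrically. This gives a symmetric $\Delta$ such that $\Pi+\Delta$ has the estimated sums. By (4),
$$\|\Delta\|\le(n+m)\,2\alpha n^3\chi\lambda\le\varepsilon\lambda/6 .$$

Add $\frac\lambda2(|\xi_t|^2-|\xi_{t-1}|^2)$ to the form $\Pi+\Delta$. This preserves its diagonal sums. By (4), it also makes the form at least $(\lambda/2-\varepsilon\lambda/6)|w_t|^2$. Hence $\hat\Pi$ exists.

By Lemma 1, the returned gain $K$ minimizes the cost of $\Pi+\Delta$ over all stabilizing gains, for every $x_0$.

Since $\xi_t$ is a subvector of $z_{t+1}$, every stable closed-loop trajectory satisfies
$$\sum_t|w_t|^2\le2\sum_t|z_t|^2\le2J/\lambda .$$
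The costs of $\Pi+\Delta$ and $\Pi$ therefore differ by at most $\varepsilon J/3$. It follows that
$$P_K\preceq\frac{1+\varepsilon/3}{1-\varepsilon/3}P^*\preceq(1+\varepsilon)P^*.$$

**Step 4: sample count.** There are at most $8m^2M$ signals, each of length $\nu+L\le4\nu$. Either $M=1$ or $L\ge b/(3\Lambda)$. In both cases $M\le1+9\nu\Lambda/b$, which gives (6). ∎

## Appendix C: Proof of Theorem 3

We construct order $nm$ cost perturbations whose readings vary slowly along every trajectory. Most readings then carry no new information, although a good gain must reflect most of the perturbations.

Write $\nu=\underline\nu\ge18$ and set
$$h=\lfloor\nu/2\rfloor,\qquad H=\lfloor(h-1)/2\rfloor,\qquad D=H\,m(m+1)/2 .$$
Then $H\ge4$, $H\ge h/3$, $h\ge\nu/3\ge n/(6m)$ and $D\ge m^2h/6$. In particular,
$$D(1+h/b)\ge(nm+n^2/b)/216.$$
It suffices to rule out success when
$$T\le D(1+h/b)/2400 . \tag{12}$$

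### C.1 A family of costs

Choose $\lambda_0$ with $u^TRu\le\lambda_0|w|^2$ for all $(x,u)$, and put $Q_0=\lambda_0S^TS$. Dividing all costs by $\lambda_0$, we may assume $\lambda_0=1$. Every cost in (7) then satisfies
$$\tfrac12|z|^2\le r\le\tfrac52|w|^2. \tag{13}$$
It is therefore $5$-conditioned. Since $\overline\nu+1\le3\nu$, its Popov function satisfies
$$\tfrac\nu2I\preceq\Phi(\theta)\preceq8\nu I. \tag{14}$$

For $1\le l\le H$, let $E_l$ be the orthogonal projector in $\mathbb R^h$ onto the span of $(\cos(2\pi ls/h))_{s=1}^h$ and $(\sin(2\pi ls/h))_{s=1}^h$. These projectors are mutually orthogonal.

Let $G=(G_1,\dots,G_H)$ be a list of real symmetric $m\times m$ matrices. These lists form a Euclidean space of dimension $D$, with $|G|^2=\sum_l\|G_l\|_F^2$. Define
$$C_G=\sum_lE_l\otimes G_l,\qquad v_s=(\xi_{s-1},\dots,\xi_{s-h}),\qquad\psi_G(s)=v_s^TC_Gv_s .$$
For $t-h\le s\le t$, the vector $v_s$ is a subvector of $z_t$.

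Let $g$ be a probability distribution on the integers in $[0,h/2]$, to be chosen below. Consider the cost
$$r_G(x_t,u_t)=|z_t|^2+u_t^TRu_t+c_G(t),\qquad c_G(t)=\sum_\tau g(\tau)\psi_G(t-\tau).$$
The term $c_G(t)$ is a fixed quadratic form in $z_t$, and it is linear in $G$.

Let $\mathcal G=\{G:\max_l\|G_l\|\le1/2\}$. For $G\in\mathcal G$,
$$|\psi_G(s)|\le\tfrac12|z_t|^2\qquad(t-h\le s\le t). \tag{15}$$
Thus $r_G$ belongs to the class (7).

Its Popov function is $\Phi_{\rm base}+\Phi_G$, where $\Phi_{\rm base}$ does not depend on $G$ and
$$\Phi_G(\theta)=(e(\theta)\otimes I)^*C_G(e(\theta)\otimes I),\qquad e(\theta)=(e^{-\mathrm is\theta})_{s=1}^h .$$
We have $\Phi_G(2\pi l/h)=hG_l$. Moreover, $\|\Phi_G\|_F^2$ is a trigonometric polynomial of degree less than $2h$, so its mean equals its average over $2h$ equally spaced points. Hence
$$\|\Phi_G\|_{L^2}^2\ge\tfrac h2|G|^2. \tag{16}$$

### C.2 Few readings are informative

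**Lemma 3.** Under (12), one can choose $g$ and a rule for generating readings with two properties. The rule satisfies (2) for every $G\in\mathcal G$. For a fixed seed, the learner's whole run depends on $G$ only through at most $D/4$ adaptively chosen linear functionals.

*Proof.* Let $\rho=\lceil b\rceil\le2b$.

Suppose first that $\rho>h/100$, which includes $b=\infty$. Take any $g$ and give exact readings. Each reading reveals one linear functional of $G$, and (12) gives $T\le201D/2400\le D/4$.

Suppose now that $\rho\le h/100$. Set $\beta=\lfloor h/(2\rho)\rfloor$, so that $h/4\le\rho\beta\le h/2$. Let $g$ be the $\rho$-fold convolution of the uniform distribution on $\{0,\dots,\beta-1\}$. If $\nabla$ is the backward difference, then $\nabla^\rho g$ is supported in $[0,h/2]$ and
$$\|\nabla^\rho g\|_{\ell^1}\le(2/\beta)^\rho.$$

Split time into blocks of length $\ell=\lfloor h/50\rfloor\ge h/100$. In a block beginning at $t_0$, give the first $\rho$ readings exactly. For the rest of the block, replace $c_G(t)$ by $\pi(t)$. Here $\pi$ is the polynomial of degree less than $\rho$ that interpolates the first $\rho$ values of $c_G$.

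Newton's remainder formula is
$$c_G(t)-\pi(t)=\sum_{t'=t_0+\rho}^t\binom{t-t'+\rho-1}{\rho-1}\nabla^\rho c_G(t').$$
Its coefficients sum to $\binom{t-t_0}\rho\le(e\ell/\rho)^\rho$.

Each $\nabla^\rho c_G(t')$ is the convolution of $\nabla^\rho g$ with values $\psi_G(s)$ for which $t-h\le s\le t$. By (15) and (13),
$$|c_G(t)-\pi(t)|\le\Big(\frac{2e\ell}{\rho\beta}\Big)^\rho\frac{|z_t|^2}2\le2^{-\rho}\frac{|z_t|^2}2\le2^{-b}r_G(x_t,u_t). \tag{17}$$
The readings are therefore admissible.

The extrapolated readings are functions of earlier observations. The number of exact readings is at most $\rho T/\ell+\rho$. By (12), $T\le Dh/(800\rho)$, so the first term is at most $D/8$. The second is at most $h/100\le D/8$. ∎

### C.3 A good gain determines most of the perturbation

For a gain $K$, let $\mathcal G_K$ be the set of $G\in\mathcal G$ for which $K$ is $\varepsilon$-optimal.

**Lemma 4.** The set $\mathcal G_K$ lies within distance $C_1\sqrt{\varepsilon mh}$ of an affine subspace of dimension at most $m(m+1)/2$.

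*Proof.* Assume that $\mathcal G_K$ is nonempty, so that $K$ is stabilizing. In delay coordinates, $K$ reads $\xi_t=\sum_{s\ge1}K_s\xi_{t-s}$. Put
$$a_K(\theta)=I-\sum_sK_se^{-\mathrm is\theta}.$$

Fix $G\in\mathcal G_K$. Let $a$ be the corresponding polynomial for the optimal gain of $r_G$, and let
$$\Psi=\Gamma^{-T}(R+B^TP^*B)\Gamma^{-1}.$$
Completing squares with the Riccati equation shows that a square-summable trajectory from rest has total cost $\langle|a\hat\xi|_\Psi^2\rangle$. Comparison with (5) gives the spectral factorization
$$\Phi=a^*\Psi a. \tag{18}$$

It also shows that $|\eta|_\Psi^2$ is the least cost of a trajectory from rest with $\xi_0=\eta$. By (5) and (14), this cost is at least $\nu|\eta|^2/2$. Taking $\xi_t=0$ for $t\ge1$ shows that it is at most $8\nu|\eta|^2$. Together with (14) and (18), this gives
$$\tfrac\nu2I\preceq\Psi\preceq8\nu I,\qquad\|a(\theta)\|\le4,\qquad\|a(\theta)^{-1}\|\le4. \tag{19}$$

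Now start from rest, apply $\xi_0=\eta$, and use $K$ afterwards. Then $\hat\xi=a_K^{-1}\eta$. Since $K$ is $\varepsilon$-optimal, the total cost is at most $(1+\varepsilon)|\eta|_\Psi^2$.

The function $f=aa_K^{-1}$ has mean $I$, so
$$\langle|(f-I)\eta|_\Psi^2\rangle\le\varepsilon|\eta|_\Psi^2.$$
Summing over coordinate vectors $\eta$ gives $\|f-I\|_{L^2}\le4\sqrt{\varepsilon m}$.

Take any other $G'\in\mathcal G_K$, with associated $a',\Psi',f'$. Since $f'=a'a^{-1}f$,
$$a'-a=\big[(f'-I)-a'a^{-1}(f-I)\big]a .$$
By (19), $\|a'-a\|_{L^2}\le272\sqrt{\varepsilon m}$. Using (18) for $G'$ and (19) again,
$$\|\Phi_{\rm base}+\Phi_{G'}-a^*\Psi'a\|_{L^2}\le C\nu\sqrt{\varepsilon m}.$$
Thus every such $\Phi_{G'}$ is close to the same affine space
$$\{a^*Xa-\Phi_{\rm base}:X=X^T\},$$
which has dimension at most $m(m+1)/2$.

By (16), the map $G'\mapsto\Phi_{G'}$ has a linear left inverse, defined on all of $L^2$, of norm at most $\sqrt{2/h}$. Applying it and using $\nu\le3h$ proves the lemma. ∎

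### C.4 Conclusion

We use the standard Gaussian argument for adaptive linear information [17].

Draw $G$ from the centred isotropic Gaussian law $\gamma$ with variance $1/(64m)$ per coordinate. Each $G_l$ is distributed as $(X+X^T)/(16\sqrt m)$, where $X$ has independent standard normal entries. The standard bound $\mathbb E\|X\|\le2\sqrt m$ and Markov's inequality give
$$\gamma(\mathcal G)\ge2^{-H}.$$

Fix the seed, and use the reading rule of Lemma 3 for every $G$. If necessary, extend the learner arbitrarily to readings that cannot occur for $G\in\mathcal G$.

Conditioning on one linear functional leaves the orthogonal component of an isotropic Gaussian unchanged. By induction, conditionally on the whole run, $G$ is isotropic Gaussian with the same variance on an affine subspace of dimension at least $3D/4$. The output $K$ is now fixed.

Since $m(m+1)/2\le D/4$, there are $d\ge D/2$ unobserved directions orthogonal to the subspace of Lemma 4. If $G\in\mathcal G_K$, its component in these directions lies in a fixed ball of radius $C_1\sqrt{\varepsilon mh}$.

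A ball has the largest Gaussian measure when it is centred at the mean. Let $Z$ be standard normal in $\mathbb R^d$. Since $m^2h\le12d$, the conditional probability is at most
$$\Pr\big(|Z|^2\le64C_1^2\varepsilon m^2h\big)\le\Pr\big(|Z|^2\le C_2\varepsilon d\big)\le(eC_2\varepsilon)^{d/2},$$
where the last step is the Chernoff bound.

Choose $\varepsilon_0\in(0,1]$ with $eC_2\varepsilon_0\le4^{-4}$. For $\varepsilon=\varepsilon_0$, the probability is at most $4^{-D}$. Now average over the run and the seed, and condition on $G\in\mathcal G$. The learner succeeds with probability at most
$$2^H4^{-D}\le2^{-D}\le1/16 .$$
Some cost in (7) therefore defeats it. ∎

**Remark 2 (pair sums).** Suppose that costs are also read along $x_t+x_{t+1}$. Apply the rule of Lemma 3 to each of the two trajectories. If the right side of (12) is halved, the number of exact readings is still at most $D/4$, because $2\rho\le h/50\le D/8$ in the second case. The error in (17) is at most $2^{-b}x^TQx$, so it is admissible whichever input is paired with the state. The rest of the proof is unchanged.

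**Remark 3 (random reading errors).** Suppose that the readings have independent Gaussian errors of standard deviation $2^{-b}x_t^TQ_0x_t$ instead of (2). Then (8) holds with $b$ replaced by $b'=b+\log_2n+2$.

To see this, use Lemma 3 with $b'$ and treat the noise as part of the seed. By (17), for $T\le n^2$, the true and simulated runs have Kullback–Leibler divergence at most $T/(128n^2)$. By Pinsker's inequality, their total variation distance is at most $1/16$. For some cost in (7), the success probability is then at most $1/8$.
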